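\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=2.35cm,bottom=2.35cm,left=3cm,right=3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\calH}{\mathcal H}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\Id}{\mathcal I}
\newcommand{\proj}{\mathcal P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\D}{\bm D}
\newcommand{\I}{\bm I}
\newcommand{\M}{\bm M}
\newcommand{\N}{\bm N}
\DeclareMathOperator{\Fix}{fix}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
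\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Spectral Decomposition and Linear Rate of gCARPA
for Two-Set Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Wei and Zhang on the spectral
decomposition and linear rate of the generalized composed alternating relaxed
projection algorithm (gCARPA). The two branches of the algorithm merge into a
single product of two relaxed reflections. On a principal-angle plane, this
product has constant determinant and a trace that is affine in the squared sine
of the angle. Together with nonexpansiveness, these facts give the eigenvalues,
the fixed points, the limit and the optimal rate, using only the singular value
decomposition and $2\times2$ matrices. They also give the endpoint-worst
property for all admissible parameters. For convex sets in a Hilbert space, one
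descent inequality proves convergence of both the stationary and the
non-stationary scheme, with no summability assumption on the parameters.
\end{abstract}

\noindent\textbf{Key words.} Convex feasibility, relaxed reflection, principal
angles, linear convergence, non-stationary iteration

\section{Introduction}\label{sec:intro}

Let $X$ and $Y$ be intersecting closed convex subsets of a real Hilbert space
$\calH$. This paper concerns the problem
\begin{equation}\label{eq:problem}
\text{find}\quad \x\in X\cap Y .
\end{equation}
Alternating projections and the Douglas--Rachford method (DR) are the classical
ways to solve it using the projections onto the two sets. Both belong to the
family of generalized alternating projections (GAP), also called generalized DR,
in which the identity is averaged with a product of two relaxed reflections
\cite{FG,DP}. For subspaces, the rates of these methods are known in terms of
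principal angles \cite{BBNPW14,BBNPW16,FG}.

Shen and Liang \cite{SL} introduced CARPA, a convex combination of a DR step and
a projection--reflection step. Li, Wei and Zhang \cite{LWZ} relaxed both
reflections and obtained the four-parameter method gCARPA. Their main result
\cite[Theorem~3.2]{LWZ} gives the block form, eigenvalues, limit and linear rate
of gCARPA on two subspaces. It is accompanied by a global convergence theorem
\cite[Theorem~3.1]{LWZ}, a theorem on parameter selection
\cite[Theorem~3.3]{LWZ}, and a non-stationary convergence result
\cite[Proposition~3.2]{LWZ}.

\subsection{Motivation and contribution}

The proof of the main result in \cite{LWZ} keeps the two branches of gCARPA
separate. It identifies the fixed points through two lemmas and a normal-cone
argument. It obtains convergence from a rule for combining averaged operators
and the Krasnosel'ski\u{\i}--Mann theorem. The rate then comes from the theory
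of convergent matrices in \cite{BBNPW16}.

None of these steps is needed. We start from the identity
\begin{equation}\label{eq:intro}
\calF_{\mu,\gamma}^{\theta,\eta}=(1-\beta)\Id+\beta\,\calR_Y^\nu\calR_X^\theta,
\qquad
\beta=\frac{\mu(1+\gamma)}2,\quad \nu=\frac{\gamma+(1-\gamma)\eta}{1+\gamma},
\end{equation}
which shows that the gCARPA operator is a GAP operator. On a plane with
principal angle $\phi$, the product $\calR_Y^\nu\calR_X^\theta$ is a matrix $\N$
with
\[
\|\N\|\le1,\qquad \det(\I-\N)=4\theta\nu\sin^2\phi .
\]
The first relation forces every eigenvalue of \eqref{eq:intro} other than $1$
into the open unit disc. The second locates the eigenvalue $1$. Convergence and
the fixed-point set thus follow from the block computation, which the statement
of the theorem requires in any case.

Our contributions are the following. The three theorems carry the same numbers
as in \cite{LWZ}.
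\begin{itemize}
\item We prove all four parts of the main result (Theorem~\ref{th:main}) from
\eqref{eq:intro}, the singular value decomposition and $2\times2$ algebra. The
proof uses no fixed-point theorem and no earlier result on GAP or on convergent
matrices.
\item We prove the endpoint-worst property (Theorem~\ref{th:minimax}) by a
convexity argument for real quadratics, in place of a monotonicity analysis of
the eigenvalue branches. This property no longer requires $\mu=1$ or
$\theta,\eta\ge1/2$.
\item We deduce stationary and non-stationary convergence
(Theorem~\ref{th:conv} and Proposition~\ref{prop:ns}) from one inequality. The
latter now holds weakly in any Hilbert space, for parameters that need not
converge.
\end{itemize}
A few statements in \cite{LWZ} need a convention or a small correction. These
are identified in Remarks~\ref{rem:xi} and~\ref{rem:minimax}.

The ingredients have precedents. For $\theta=\eta=1$, the regrouping behind
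\eqref{eq:intro} appears in the proof of \cite[Proposition~3.1]{SL}, where it is
used to show averagedness. F\"alt and Giselsson computed the blocks and
eigenvalues of GAP \cite[(6)--(8)]{FG}. For their optimal parameters, they also
used that the trace is affine and that a zero angle gives a diagonal block
\cite[Appendix~A.1]{FG}, and then appealed to \cite{BBNPW16} for convergence and
rates. Dao and Phan \cite[Lemma~2.13 and Theorem~2.14]{DP} proved weak
convergence of stationary GAP, so Theorem~\ref{th:conv} could also be deduced
from their work once \eqref{eq:intro} is known. A varying outer relaxation is
treated in \cite{CRZ}. Our descent argument is the standard one based on Fej\'er
monotonicity \cite{Opial,BB}. The convexity used for the endpoint property is
that of the Schur--Cohn stability triangle \cite{Jury}, familiar from the
heavy-ball method. What we add is \eqref{eq:intro} for the full family and the
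shorter derivation built on it.

\subsection{Paper organization}

Section~\ref{sec:background} fixes notation and derives two standard facts about
projections. Section~\ref{sec:gcarpa} contains the proofs. A reader interested
only in the main theorem may skip Sections~\ref{sec:conv} and~\ref{sec:ns}.
Section~\ref{sec:examples} gives three exact examples, and
Section~\ref{sec:conclusion} concludes.

\section{Mathematical background}\label{sec:background}

\paragraph{Operators.}
We write $\Id$ for the identity and $\Fix$ for the set of fixed points. An
operator is \emph{$\beta$-averaged}, with $0<\beta<1$, if it equals
$(1-\beta)\Id+\beta\calN$ for some nonexpansive $\calN$. \emph{Firmly
nonexpansive} means $\frac12$-averaged. For a nonempty closed convex set $C$
with projection $\proj_C$ and for $\theta\in(0,1]$, the \emph{relaxed
reflection} is
\[
\calR_C^\theta:=(1-\theta)\Id+\theta(2\proj_C-\Id)=\Id-2\theta(\Id-\proj_C).
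\]
Put $\bm d=\z-\proj_C\z$ and $\bm d'=\z'-\proj_C\z'$. Adding the projection
inequalities $\langle\bm d,\proj_C\z-\proj_C\z'\rangle\ge0$ and
$\langle\bm d',\proj_C\z'-\proj_C\z\rangle\ge0$ gives
$\langle\bm d-\bm d',\z-\z'\rangle\ge\|\bm d-\bm d'\|^2$. Expanding the square,
we obtain
\begin{equation}\label{eq:refl}
\|\calR_C^\theta\z-\calR_C^\theta\z'\|^2
\le\|\z-\z'\|^2-4\theta(1-\theta)\|\bm d-\bm d'\|^2 .
\end{equation}
In particular, $\calR_C^\theta$ is nonexpansive.

\paragraph{Angles between subspaces.}
Let $X,Y\subset\bbR^n$ be subspaces of dimensions $p\le q$, with $p+q\le n$. The
singular value decomposition of $\proj_Y|_X:X\to Y$ provides orthonormal bases
$\bm e_1,\dots,\bm e_p$ of $X$ and $\bm g_1,\dots,\bm g_q$ of $Y$ such that
\[
\langle\bm e_i,\bm g_j\rangle=\delta_{ij}\cos\phi_i,
\qquad 0\le\phi_1\le\dots\le\phi_p\le\pi/2 .
\]
The $\phi_i$ are the \emph{principal angles} \cite{BG}, and the smallest nonzero
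one is the \emph{Friedrichs angle} $\phi_F$. Put $c_i=\cos\phi_i$,
$s_i=\sin\phi_i$ and $t_i=s_i^2$. Since $\proj_Y\bm e_i=c_i\bm g_i$, the
intersection $X\cap Y$ is spanned by the $\bm e_i$ with $t_i=0$.

The $q$ vectors $\bm g_i-c_i\bm e_i$ $(i\le p)$ and $\bm g_j$ $(j>p)$ lie in
$X^\perp$, are mutually orthogonal, and have norms $s_i$ and $1$. As
$\dim X^\perp\ge q$, we can write $\bm g_i=c_i\bm e_i+s_i\bm f_i$ in such a way
that
\[
\bm e_1,\bm f_1,\ \dots,\ \bm e_p,\bm f_p,\ \bm g_{p+1},\dots,\bm g_q
\]
are orthonormal. Complete this list to the columns of an orthogonal matrix $\D$.
Then
\begin{equation}\label{eq:coords}
\begin{aligned}
\D^\top\proj_X\D&=\blkdiag\left(
\begin{bmatrix}1&0\\0&0\end{bmatrix}_{i\le p},\ \bm0_{q-p},\ \bm0_{n-p-q}\right),\\
\D^\top\proj_Y\D&=\blkdiag\left(
\begin{bmatrix}c_i^2&c_is_i\\c_is_i&s_i^2\end{bmatrix}_{i\le p},\
\I_{q-p},\ \bm0_{n-p-q}\right).
\end{aligned}
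\end{equation}
These are the principal-angle coordinates of \cite{BBNPW16,LWZ}, ordered plane
by plane.

\paragraph{Convergence rate for matrix iterations.}
The spectrum and spectral radius of $\A$ are $\sigma(\A)$ and $\rho(\A)$. An
eigenvalue is \emph{semisimple} if its algebraic and geometric multiplicities
agree. We set
\[
\xi(\A):=\max\{|\lambda|:\lambda\in\sigma(\A),\ \lambda\ne1\},
\]
where an empty maximum is $0$. A number $r\in[0,1)$ is a \emph{linear rate} for
$\A^k\to\A^\infty$ if $\|\A^k-\A^\infty\|=O(r^k)$. It is \emph{optimal} if no
smaller number is a linear rate.

\section{gCARPA as an averaged product}\label{sec:gcarpa}

\subsection{The algorithm and operator viewpoint}

We call the parameters \emph{admissible} if
\[
\gamma\in[0,1),\qquad\theta,\eta\in(0,1],\qquad 0<\mu<\frac2{1+\gamma},
\]
and we assume this throughout. The gCARPA iteration of \cite{LWZ} is
$\z^{k+1}=\calF_{\mu,\gamma}^{\theta,\eta}\z^k$, where
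\begin{align*}
\mathcal A^{\theta,\eta}&:=\tfrac12(\Id+\calR_Y^\eta\calR_X^\theta),&
\mathcal B^\theta&:=\proj_Y\calR_X^\theta,\\
\calF_\gamma^{\theta,\eta}&:=(1-\gamma)\mathcal A^{\theta,\eta}+\gamma\mathcal B^\theta,&
\calF_{\mu,\gamma}^{\theta,\eta}&:=(1-\mu)\Id+\mu\calF_\gamma^{\theta,\eta}.
\end{align*}
Its shadow sequences are $\x^{k+1}=\proj_X\z^k$ and
$\y^{k+1}=\proj_Y\calR_X^\theta\z^k$. Define
\[
\kappa:=\gamma+(1-\gamma)\eta,\qquad
\nu:=\frac{\kappa}{1+\gamma}\in(0,1],\qquad
\beta:=\frac{\mu(1+\gamma)}2\in(0,1).
\]
Since $\gamma<\kappa\le1$, we have
\begin{equation}\label{eq:nu}
\frac{\gamma}{1+\gamma}<\nu\le\frac1{1+\gamma}.
\end{equation}

\begin{lemma}[Merging the two branches]\label{lem:merge}
For nonempty closed convex sets $X$ and $Y$, the operator
$\calN:=\calR_Y^\nu\calR_X^\theta$ is nonexpansive, and
\[
\calF_\gamma^{\theta,\eta}=\tfrac{1-\gamma}2\Id+\tfrac{1+\gamma}2\calN,
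\qquad
\calF_{\mu,\gamma}^{\theta,\eta}=(1-\beta)\Id+\beta\calN .
\]
\end{lemma}

\begin{proof}
Both factors of $\calN$ are nonexpansive by \eqref{eq:refl}. Moreover,
\[
\tfrac{1-\gamma}2\calR_Y^\eta+\gamma\proj_Y
=\tfrac{1+\gamma}2\Id-\kappa(\Id-\proj_Y)=\tfrac{1+\gamma}2\calR_Y^\nu .
\]
Evaluate this at $\calR_X^\theta\z$ and add $\frac{1-\gamma}2\z$ to get the first
formula. The second follows from it.
\end{proof}

Thus one of the four parameters is redundant: $(\mu,\gamma,\theta,\eta)$ and
$(2\beta,0,\theta,\nu)$ generate the same iterates.

\subsection{Convergence of the iteration}\label{sec:conv}

We let the parameters vary from the start, as the proof is the same.

\begin{lemma}\label{lem:descent}
Assume $X\cap Y\ne\emptyset$. For some $\varepsilon>0$, let
$\beta_k,\nu_k\in[\varepsilon,1-\varepsilon]$ and $\theta_k\in[\varepsilon,1]$,
and let
\[
\z^{k+1}=(1-\beta_k)\z^k+\beta_k\calN_k\z^k,\qquad
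\calN_k:=\calR_Y^{\nu_k}\calR_X^{\theta_k}.
\]
Then $\z^k$, $\x^{k+1}=\proj_X\z^k$ and
$\y^{k+1}=\proj_Y\calR_X^{\theta_k}\z^k$ converge weakly to a common point of
$X\cap Y$.
\end{lemma}

\begin{proof}
Put $\bm d^k=\z^k-\x^{k+1}$ and $\bm h^k=\calR_X^{\theta_k}\z^k-\y^{k+1}$, so
that $\z^k-\calN_k\z^k=2(\theta_k\bm d^k+\nu_k\bm h^k)$. For $\w\in X\cap Y$, two
applications of \eqref{eq:refl} with $\z'=\w$ give
\begin{align*}
\|\z^{k+1}-\w\|^2
&=(1-\beta_k)\|\z^k-\w\|^2+\beta_k\|\calN_k\z^k-\w\|^2
-\beta_k(1-\beta_k)\|\z^k-\calN_k\z^k\|^2\\
&\le\|\z^k-\w\|^2-4\beta_k\nu_k(1-\nu_k)\|\bm h^k\|^2
-4\beta_k(1-\beta_k)\|\theta_k\bm d^k+\nu_k\bm h^k\|^2 .
\end{align*}
Hence $\|\z^k-\w\|$ converges and both subtracted terms tend to zero. It follows
that $\bm h^k\to\bm0$, and then $\bm d^k\to\bm0$. So $\z^k-\x^{k+1}=\bm d^k$ and
$\z^k-\y^{k+1}=2\theta_k\bm d^k+\bm h^k$ tend to zero. As $X$ and $Y$ are weakly
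closed, all weak cluster points of the bounded sequence $\z^k$ lie in $X\cap Y$.

If $\w$ and $\w'$ are two such points, then $\|\z^k-\w\|^2-\|\z^k-\w'\|^2$
converges, and therefore so does $\langle\z^k,\w-\w'\rangle$. Its limit equals
both $\langle\w,\w-\w'\rangle$ and $\langle\w',\w-\w'\rangle$, so $\w=\w'$.
\end{proof}

\begin{theorem}[Averagedness and global convergence]\label{th:conv}
Let $X,Y\subset\calH$ be nonempty, closed and convex.
\begin{enumerate}
\item[(i)] The maps $\calR_X^\theta$, $\calR_Y^\eta$ and $\mathcal B^\theta$ are
nonexpansive. The maps $\mathcal A^{\theta,\eta}$, $\calF_\gamma^{\theta,\eta}$
and $\calF_{\mu,\gamma}^{\theta,\eta}$ are averaged with constants $\frac12$,
$\frac{1+\gamma}2$ and $\beta$, respectively.
\item[(ii)] If $X\cap Y\ne\emptyset$ and $\gamma>0$, then $\z^k,\x^k,\y^k$
converge weakly to a common point of $X\cap Y$, and in norm if
$\dim\calH<\infty$. Moreover,
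$\Fix(\calF_{\mu,\gamma}^{\theta,\eta})=X\cap Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:refl}, which includes
$\proj_Y=\calR_Y^{1/2}$, and from Lemma~\ref{lem:merge}. If $\gamma>0$, then
$0<\nu<1$ by \eqref{eq:nu}, so Lemma~\ref{lem:descent} applies. A fixed point
generates a constant sequence and hence lies in $X\cap Y$. Conversely, both
relaxed reflections fix every point of $X\cap Y$.
\end{proof}

\subsection{Optimal linear convergence rate}\label{sec:rate}

Now let $X$ and $Y$ be subspaces, and put $a:=1-2\theta$. For $t\in[0,1]$, write
$s=\sqrt t$ and $c=\sqrt{1-t}$, and define
\begin{equation}\label{eq:M}
\M(t):=\begin{bmatrix}
1-\mu\kappa t&\mu a\kappa cs\\
\mu\kappa cs&1-\mu\bigl((1+\gamma)\theta+a\kappa c^2\bigr)
\end{bmatrix}.
\end{equation}
The following is the main theorem. Its proof does not use
Section~\ref{sec:conv}.

\begin{theorem}[Spectral decomposition and linear rate]\label{th:main}
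Let $X,Y\subset\bbR^n$ be subspaces of dimensions $p\le q$, with $p+q\le n$. For
admissible parameters, let $\A:=\calF_{\mu,\gamma}^{\theta,\eta}$.

\smallskip\noindent\textbf{(i) Convergence.}
The operator $\calF_\gamma^{\theta,\eta}$ is $\frac{1+\gamma}2$-averaged and $\A$
is $\beta$-averaged. Every sequence $\z^k=\A^k\z^0$ converges to a fixed point
of $\A$.

\smallskip\noindent\textbf{(ii) Blocks and eigenvalues.}
In the coordinates \eqref{eq:coords},
\[
\D^\top\A\D=\blkdiag\bigl(\M(t_1),\dots,\M(t_p),\
\lambda_{q-p}\I_{q-p},\ \lambda_{n-p-q}\I_{n-p-q}\bigr),
\]
where
\[
\lambda_{q-p}=1-\mu(1+\gamma)\theta,\qquad
\lambda_{n-p-q}=1-\mu+\mu(1-\gamma)(1-\theta-\eta+2\theta\eta).
\]
The eigenvalues of $\M(t)$ are
\begin{equation}\label{eq:eig}
\lambda_\pm(t)=1-\frac\mu2\Bigl((1+\gamma)\theta+\kappa(1-2\theta c^2)\Bigr)
\pm\frac\mu2\sqrt{\Delta(t)},
\end{equation}
where
\begin{align}
\Delta(t)&=\bigl((1+\gamma)\theta+a\kappa-2(1-\theta)\kappa t\bigr)^2
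+4a\kappa^2t(1-t)\label{eq:Delta1}\\
&=4\kappa^2\theta^2(t-\tau)^2+\Delta_{\min},\label{eq:Delta2}
\end{align}
\[
\tau:=\frac{(1+\gamma)(1-\theta)-a\kappa}{2\kappa\theta},\qquad
\Delta_{\min}:=(1-\gamma^2)(2\theta-1)(1-2\eta).
\]

\smallskip\noindent\textbf{(iii) Linear and optimal rates.}
The limit $\A^\infty=\lim_k\A^k$ exists. Let $\Lambda$ consist of all the
$\lambda_\pm(t_i)$, together with $\lambda_{q-p}$ if $q>p$ and $\lambda_{n-p-q}$
if $n>p+q$. Then
\[
\xi(\A)=\max\{|\lambda|:\lambda\in\Lambda,\ \lambda\ne1\}<1 .
\]
Every $r\in(\xi(\A),1)$ is a linear rate. If the eigenvalues of modulus
$\xi(\A)$ are semisimple, then $\xi(\A)$ is the optimal linear rate.

\smallskip\noindent\textbf{(iv) The limit.}
If $\gamma>0$, or more generally if $(\gamma,\theta,\eta)\ne(0,1,1)$, then
\[
\Fix(\A)=\Fix(\calF_\gamma^{\theta,\eta})=X\cap Y,\qquad
\A^\infty=\proj_{X\cap Y}.
\]
In particular, $\z^k\to\proj_{X\cap Y}\z^0$ linearly.
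\end{theorem}

\begin{proof}
\emph{Step 1: the product.}
By Lemma~\ref{lem:merge}, $\A=(1-\beta)\Id+\beta\calN$ with $\|\calN\|\le1$, and
both averagedness claims hold. Put $b:=1-2\nu$, so that $a,b\in[-1,1)$. By
\eqref{eq:coords}, the blocks of $\calN=\calR_Y^\nu\calR_X^\theta$ are
$\N(t_1),\dots,\N(t_p)$, $a\I_{q-p}$ and $ab\,\I_{n-p-q}$, where
\[
\N(t)=\begin{bmatrix}1-2\nu s^2&2\nu cs\\2\nu cs&1-2\nu c^2\end{bmatrix}
\begin{bmatrix}1&0\\0&a\end{bmatrix}.
\]
The two factors have determinants $b$ and $a$, and the diagonal entries of the
product are $1-2\nu t$ and $a(b+2\nu t)$. Therefore
\begin{equation}\label{eq:key}
\det\N(t)=ab,\qquad \tr\N(t)=1+ab-4\theta\nu t,\qquad
\det(\I-\N(t))=4\theta\nu t .
\end{equation}

\emph{Step 2: the limit and the rate.}
An eigenvalue of $\A$ has the form $1-\beta+\beta\omega$ with $|\omega|\le1$, so
it is either $1$ or of modulus less than $1$. Thus $\xi:=\xi(\A)<1$.

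By \eqref{eq:key}, a plane with $t_i>0$ does not carry the eigenvalue $1$. A
plane with $t_i=0$ splits into two lines, since $\N(0)=\diag(1,ab)$. Hence
$\bbR^n$ is the orthogonal sum of $V:=\Fix(\A)$ and of invariant lines and
planes, on which $\A$ acts by blocks $\B$ without the eigenvalue $1$. For
$k\ge1$, we get
\[
\|\A^k-\proj_V\|=\max_{\B}\|\B^k\|\ \ge\ \max_{\B}\rho(\B)^k=\xi^k .
\]
If $\B$ is diagonalizable over $\mathbb C$, then $\|\B^k\|=O(\xi^k)$. Otherwise
$\B=\lambda\I+\bm E$ with $\bm E^2=\bm0$ and $\lambda$ not semisimple, and
$\B^k=\lambda^k\I+k\lambda^{k-1}\bm E=O(r^k)$ for every $r>|\lambda|$. So
$\A^k\to\proj_V$ with every rate $r\in(\xi,1)$. Under the semisimplicity
assumption, blocks of the second kind have $|\lambda|<\xi$, so $\xi$ itself is a
rate. The lower bound shows that it is optimal.

If $ab\ne1$, then, as $a\ne1$, the space $V$ is spanned by the $\bm e_i$ with
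$t_i=0$. That is, $V=X\cap Y$. The equality $ab=1$ means $\theta=\nu=1$, or
equivalently $(\gamma,\theta,\eta)=(0,1,1)$. Finally,
$\Fix(\calF_\gamma^{\theta,\eta})=V$ because $\mu\ne0$. It remains only to prove
(ii), which also gives $\sigma(\A)=\Lambda$.

\emph{Step 3: the original parameters.}
We use
\[
2\beta=\mu(1+\gamma),\qquad 2\beta\nu=\mu\kappa,\qquad
2\beta b=\mu(1-\gamma)(1-2\eta).
\]
These give $(1-\beta)\I+\beta\N(t)=\M(t)$ entry by entry. They also give
$1-\beta+\beta a=\lambda_{q-p}$ and
\[
1-\beta+\beta ab=1-\mu+\tfrac\mu2(1-\gamma)\bigl(1+(1-2\theta)(1-2\eta)\bigr)
=\lambda_{n-p-q}.
\]
A $2\times2$ matrix $(m_{jl})$ has eigenvalues $\frac12(\tr\pm\sqrt{\disc})$,
where
\[
\disc=(m_{11}-m_{22})^2+4m_{12}m_{21}=\tr^2-4\det .
\]
The first expression, applied to \eqref{eq:M}, is $\mu^2$ times
\eqref{eq:Delta1}. Since $t+ac^2=1-2\theta c^2$, this proves \eqref{eq:eig}. The
second expression, applied to $\N(t)$, gives
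\[
\mu^2\Delta(t)=\beta^2\disc\N(t)=\bigl(\beta\tr\N(t)\bigr)^2-4\beta^2ab .
\]
Here $\beta\tr\N(t)=\beta(1+a)-2\beta\nu(a+2\theta t)=2\mu\kappa\theta(\tau-t)$
and $-4\beta^2ab=\mu^2\Delta_{\min}$. This is \eqref{eq:Delta2}.
\end{proof}

\begin{remark}[The formula for $\xi$]\label{rem:xi}
The maximum displayed in \cite[Theorem~3.2(iii)]{LWZ} runs over all the numbers
$\lambda_\pm(t_i)$, $\lambda_{q-p}$ and $\lambda_{n-p-q}$. It has to be read with
the two conventions made explicit above. The eigenvalue $1$ is left out, as the
proof in \cite{LWZ} says. A block of size zero contributes nothing, and
Section~\ref{ex:empty} shows that this matters.
\end{remark}

We next turn to parameter selection. Suppose that some principal angle is
nonzero, put $t_F=\sin^2\phi_F$, and write $\M(t,\gamma)$ and
$\Delta(t,\gamma)$ to display the dependence on $\gamma$. For $\theta\ge1/2$,
let
\[
\psi_\pm(t):=t\pm\sqrt{2\theta-1}\,cs,\qquad
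w_\pm(t):=(2\theta-1)+2(1-\theta)t\pm2\sqrt{2\theta-1}\,cs .
\]

\begin{theorem}[Endpoint property and critical damping]\label{th:minimax}
In the setting of Theorem~\ref{th:main}, the following hold.

\smallskip\noindent\textbf{(i) Endpoint-worst property.}
For all admissible parameters,
\[
\max_{i:\,t_i>0}\rho(\M(t_i,\gamma))
=R(\gamma):=\max\{\rho(\M(t_F,\gamma)),\ \rho(\M(t_p,\gamma))\}.
\]

\smallskip\noindent\textbf{(ii) Critical damping.}
Let $\mu=1$, $\theta\ge1/2$ and $t\in(0,1)$. Then $\Delta(t,\gamma)=0$ if and
only if $(1+\gamma)\theta=\kappa w_\pm(t)$ for one of the signs. With that sign,
the double eigenvalue is
\[
\lambda^\star(t)=1-\kappa\psi_\pm(t),\qquad
\kappa=\frac{(1+\gamma)\theta}{w_\pm(t)}.
\]
Furthermore,
\[
\gamma=\gamma_\pm(t):=\frac{\eta w_\pm(t)-\theta}{\theta-(1-\eta)w_\pm(t)},
\]
except when $\eta=1/2$ and $w_\pm(t)=2\theta$. In that case every $\gamma$ is
critical.

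\smallskip\noindent\textbf{(iii) Minimax reduction.}
Let $\mu=1$. Over any subset of $[0,1)$, minimizing
$\max_{i:\,t_i>0}\rho(\M(t_i,\gamma))$ is equivalent to minimizing $R(\gamma)$.
This applies to $[0,1)$ itself and to the set of admissible candidates
$\gamma_\pm(t_F),\gamma_\pm(t_p)$.

\smallskip\noindent\textbf{(iv) The CARPA case.}
If $\mu=\theta=\eta=1$ and $t\in(0,1)$, critical damping means $\gamma=2cs$, and
then $\rho(\M(t,\gamma))=|c^2-cs|$.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:key}, the characteristic polynomial of $\N(t)$ is affine in
$t$. Hence so is the characteristic polynomial $\chi_t$ of
$\M(t)=(1-\beta)\I+\beta\N(t)$. For $t\in[t_F,t_p]$, it is therefore a convex
combination of the real monic quadratics $\chi_{t_F}$ and $\chi_{t_p}$, whose
roots have modulus at most $R=R(\gamma)$. Both are positive on
$\bbR\setminus[-R,R]$ and are at most $R^2$ at $0$, so $\chi_t$ has these two
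properties as well. By the first, its real roots lie in $[-R,R]$. By the second,
a nonreal root satisfies $|\lambda|^2=\chi_t(0)\le R^2$. This proves (i), and
(iii) follows.

(ii) As $a=-(2\theta-1)\le0$, formula \eqref{eq:Delta1} is a difference of
squares:
\[
\Delta=\bigl((1+\gamma)\theta-\kappa w_+\bigr)
\bigl((1+\gamma)\theta-\kappa w_-\bigr).
\]
If a factor vanishes, then the corresponding $w_\pm$ is positive, and
\eqref{eq:eig} gives
\[
\lambda^\star=1-\tfrac\kappa2(w_\pm+1-2\theta c^2)=1-\kappa\psi_\pm .
\]
Since $\kappa=\eta+(1-\eta)\gamma$, the vanishing of this factor reads
$\gamma\bigl(\theta-(1-\eta)w_\pm\bigr)=\eta w_\pm-\theta$. Either we can divide,
or $\theta=(1-\eta)w_\pm=\eta w_\pm$, which is the stated exception.

(iv) Here $\kappa=1$ and $w_\pm=1\pm2cs$, so $\gamma_\pm=\pm2cs$. Only the plus
sign can be admissible, and $1-\psi_+=c^2-cs$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:minimax}
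In \cite[Theorem~3.3(ii)]{LWZ}, the double eigenvalue is written with $\psi_+$
for both signs, and the case in which $\gamma_\pm$ is $0/0$ is not mentioned.
The minus sign requires $\psi_-$; see Section~\ref{ex:sign}. Choosing the best
endpoint candidate is offered there as a practical recipe. Part (iii) justifies
the way the candidates are compared, but the best candidate need not minimize
$R$ on $[0,1)$; see Section~\ref{ex:recipe}.
\end{remark}

\subsection{The non-stationary scheme}\label{sec:ns}

In \cite[Proposition~3.2]{LWZ}, the space is finite-dimensional and the
parameters have summable deviations from their limits. Bounds on the parameters
are enough.

\begin{proposition}[Convergence with varying parameters]\label{prop:ns}
Let $X,Y\subset\calH$ be closed and convex, with $X\cap Y\ne\emptyset$. Take any
sequences
\[
\gamma_k\in[\gamma_{\min},\gamma_{\max}]\subset(0,1),\qquad
\theta_k\in[\theta_{\min},1]\subset(0,1],\qquad \eta_k\in(0,1],
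\]
and let $0<\mu<2/(1+\gamma_{\max})$. Then the iterates
$\z^{k+1}=\calF_{\mu,\gamma_k}^{\theta_k,\eta_k}\z^k$ and both shadow sequences
converge weakly to a common point of $X\cap Y$. If $\dim\calH<\infty$, they
converge in norm.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:merge} at each step. By \eqref{eq:nu} and the definition of
$\beta$,
\[
\frac{\gamma_{\min}}{1+\gamma_{\min}}\le\nu_k\le\frac1{1+\gamma_{\min}},\qquad
\frac\mu2\le\beta_k\le\frac{\mu(1+\gamma_{\max})}2<1 .
\]
Lemma~\ref{lem:descent} now gives the result.
\end{proof}

\section{Examples}\label{sec:examples}

These exact computations support Remarks~\ref{rem:xi} and~\ref{rem:minimax}. In
all of them, $\mu=1$.

\subsection{A block of size zero}\label{ex:empty}

Take two lines in $\bbR^3$ at angle $\pi/4$, with $\theta=1$ and
$\gamma=\eta=1/2$. Then $\beta=3/4$, $\nu=1/2$ and $ab=0$. By \eqref{eq:key},
$\N(1/2)$ has zero trace and zero determinant. Thus $\sigma(\A)=\{1/4\}$ and
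$\xi(\A)=1/4$. The absent block would have contributed $|\lambda_{q-p}|=1/2$.

\subsection{Critical damping with the minus sign}\label{ex:sign}

Take $\eta=1$, $\theta=5/8$ and $t=16/17$. Then $\kappa=1$, $cs=4/17$ and
$w_-=49/68$, so $\gamma_-=13/85$ is admissible. The double eigenvalue is
$1-\psi_-=3/17$, whereas $1-\psi_+=-1/17$.

\subsection{Endpoint candidates and the minimax value}\label{ex:recipe}

Take $\theta=\eta=1$, $t_F=1/2$ and $t_p=9/10$. Then
\[
\chi_t(\lambda)=\lambda^2-(2c^2-\gamma)\lambda+(1-\gamma)c^2 .
\]
The candidates are $\pm1$ and $\pm3/5$, of which only $3/5$ is admissible. The
roots of $\chi_{t_F}$ are nonreal and have modulus $\sqrt{(1-\gamma)/2}$, so
$R(3/5)\ge1/\sqrt5$. At $\gamma=2/3$, the roots of $\chi_{t_p}$ are
$(-7\pm\sqrt{19})/30$, both of modulus less than $2/5$. Hence
$R(2/3)=1/\sqrt6<R(3/5)$.

\section{Conclusion}\label{sec:conclusion}

The gCARPA operator is an average of the identity and one product of two relaxed
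reflections. For subspaces, the norm bound on this product and the identities
\eqref{eq:key} account for the spectrum, the limit, the linear rate and the
endpoint-worst property. For general convex sets, the same form yields a descent
inequality that remains valid when the parameters change at every step.

\begin{thebibliography}{99}

\bibitem{BBNPW14}
H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang.
The rate of linear convergence of the Douglas--Rachford algorithm for subspaces
is the cosine of the Friedrichs angle.
\emph{J. Approx. Theory}, 185:63--79, 2014.

\bibitem{BBNPW16}
H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang.
Optimal rates of linear convergence of relaxed alternating projections and
generalized Douglas--Rachford methods for two subspaces.
\emph{Numer. Algorithms}, 73:33--76, 2016.

\bibitem{BB}
H.~H. Bauschke and J.~M. Borwein.
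On projection algorithms for solving convex feasibility problems.
\emph{SIAM Rev.}, 38:367--426, 1996.

\bibitem{BG}
{\AA}.~Bj\"orck and G.~H. Golub.
Numerical methods for computing angles between linear subspaces.
\emph{Math. Comp.}, 27:579--594, 1973.

\bibitem{CRZ}
A.~Cegielski, S.~Reich, and R.~Zalas.
Regularity of the product of two relaxed cutters with relaxation parameters
beyond two. arXiv:2502.06642, 2025.

\bibitem{DP}
M.~N. Dao and H.~M. Phan.
Linear convergence of the generalized Douglas--Rachford algorithm for
feasibility problems.
\emph{J. Global Optim.}, 72:443--474, 2018. Numbering as in arXiv:1710.09814.

\bibitem{FG}
M.~F\"alt and P.~Giselsson.
Optimal convergence rates for generalized alternating projections.
arXiv:1703.10547, 2017.

\bibitem{Jury}
E.~I. Jury.
\emph{Theory and Application of the z-Transform Method}. Wiley, 1964.

\bibitem{LWZ}
X.~Li, Y.~Wei, and H.~Zhang.
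Generalized composed alternating relaxed projection algorithm for two-set
feasibility problem. arXiv:2604.17276, 2026.

\bibitem{Opial}
Z.~Opial.
Weak convergence of the sequence of successive approximations for nonexpansive
mappings. \emph{Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem{SL}
Y.~Shen and J.~Liang.
A composed alternating relaxed projection algorithm for feasibility problem.
arXiv:2504.11313, 2025.

\end{thebibliography}
\end{document}
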